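\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\BigM}{\mathcal{M}}
\newcommand{\Hull}{\mathcal{H}}
\begin{document}
\title{A Sum of Maxima: A Short Proof of the $P$-Split Hierarchy
between big-M and Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the $P$-split hierarchy}
\institute{}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Kronqvist, Misener and Tsay
that the $P$-split relaxations of a disjunction form a hierarchy from big-M to
the convex hull. We write each relaxation in closed form, as one sum of $P$
maxima per constraint. The big-M equivalence, the non-extended formulation and
the nesting of the relaxations can all be read off this formula, for any number
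of disjuncts and constraints and without Fourier--Motzkin elimination. Taken
literally, the original statement is false. We prove it under three conventions
that its original proof uses tacitly, and show by example that none of them can
be dropped.
\end{abstract}

\section{Introduction}
A disjunction is usually modeled either by a big-M formulation, which is small
and often weak, or by the extended convex hull formulation \cite{balas}, which
is tight but copies every variable for every disjunct. Kronqvist, Misener and
Tsay \cite{kmt21} interpolate between the two. Their $P$-split formulation cuts
each separable constraint into $P$ partial sums and copies only these sums.
Their main result \cite[Corollary 2]{kmt21} says that, for a linear two-term
disjunction, the relaxations equal big-M at $P=1$, tighten with each further
split, and equal the convex hull at $P=n$. The proof uses two Fourier--Motzkin
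eliminations, one of which produces exponentially many inequalities, and a
change of variables. Tsay et al.\ \cite{tsay} prove a version for ReLU nodes
along the same lines. The simplest proof we know of is in the journal version
\cite{kmt25}, which allows many disjuncts and constraints. It keeps both
eliminations, but proves the nesting separately by aggregating the lifted
constraints.

This note replaces the eliminations and the aggregation by one observation.
Each copy that enters a constraint has just two lower bounds, and it can always
be set to the larger one. The relaxation is therefore described by a sum of
maxima, and the nesting is the inequality
\begin{equation}\label{eq:max}
\max\{u+u',\,v+v'\}\le\max\{u,v\}+\max\{u',v'\}.
\end{equation}
Related expressions are familiar from exact convex hull descriptions: see the
subset-indexed inequalities for on/off constraints
\cite{bonami,hijazi12,hijazi14}, the positive parts in Vielma
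\cite[Proposition 3]{vielma}, and the coordinatewise separation rule of
Anderson et al.\ \cite{anderson}. Our proofs use none of these results.

The statements in \cite{kmt21} cannot be proved exactly as printed, because
they are false without the following conventions.
\begin{enumerate}
\item[(a)] At the convex hull end, proportional terms share one auxiliary
variable. The proof in \cite{kmt21} needs this when it maps the copies back to
the original space, and \cite[Remark 1]{kmt25} adopts it explicitly.
\item[(b)] At the convex hull end, the domain is a box, as in \cite{tsay}.
\item[(c)] Independent bounds are additive over all disjoint groups of
variables, as in \cite[Definition 3]{kmt25}, and not only over pairs of
variables.
\end{enumerate}
We add no other hypothesis.

Section 2 derives the closed form and the hierarchy. Our Theorems 1--3 and
Corollaries 1--2 correspond to the statements with the same numbers in
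\cite{kmt21}. That section ends with the counterexamples that force (a)--(c).
Section 3 compares the proof with the earlier ones.

\subsection{Background}
Let $\X\subset\mathbb{R}^n$ be compact and convex, and let $N=\{1,\dots,n\}$.
We study the finite disjunction
\begin{equation}\label{eq:disj}
\bigvee_{l\in\D}\big[\,g_k(x)\le b_k\quad\forall k\in\mathcal{C}_l\,\big],
\qquad x\in\X .
\end{equation}
The index sets $\mathcal{C}_l$ are disjoint. In any formula about constraint
$k$, the letter $l$ denotes the disjunct with $k\in\mathcal{C}_l$. We write
$\X_d$ for the set of points of $\X$ that satisfy disjunct $d$.

\begin{assumption}\label{ass}
Each $\X_d$ is non-empty, and $g_k(x)=\sum_{i\in N}h_{ik}(x_i)$ with convex
$h_{ik}:\mathbb{R}\to\mathbb{R}$.
\end{assumption}

For $I\subseteq N$, the partial sum and its bounds are
\[
g_{k,I}(x)=\sum_{i\in I}h_{ik}(x_i),\qquad
L_{k,I}=\min_{\X}g_{k,I},\qquad U_{k,I}=\max_{\X}g_{k,I}.
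\]
The disjunction is \emph{linear} if $h_{ik}(x_i)=a_{ki}x_i$ for all $i,k$.
This covers affine terms, since moving constants into $b_k$ does not change the
relaxations below.

Let $\Delta=\{\lambda\in\mathbb{R}^{\D}_{\ge0}:\sum_d\lambda_d=1\}$, with
vertices $e_d$. The two ends of the hierarchy are the big-M relaxation and the
convex hull,
\begin{align}
\BigM&=\big\{(x,\lambda)\in\X\times\Delta:\
g_k(x)\le b_k+(U_{k,N}-b_k)(1-\lambda_l)\ \ \forall k\big\},\label{eq:bigM}\\
\Hull&=\operatorname{conv}\bigcup_{d\in\D}\big(\X_d\times\{e_d\}\big)
=\Big\{(x,\lambda):\ \lambda\in\Delta,\
x\in\sum_{d\in\D}\lambda_d\X_d\Big\}.\label{eq:hull}
\end{align}
The last equality holds because each $\X_d$ is convex and non-empty. The
projection of $\Hull$ onto $x$ is $\operatorname{conv}\bigcup_d\X_d$.

\section{The intermediate relaxations in closed form}
Let $\pi$ be a partition of $N$ into $P$ groups. The $P$-split formulation of
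\cite{kmt21} bounds each partial sum $g_{k,I}$ by an auxiliary variable, and
writes that variable as a sum of copies $\nu^d_{k,I}$, one for each disjunct.
In terms of the copies, it reads
\begin{align}
&g_{k,I}(x)\le\sum_{d\in\D}\nu^d_{k,I}
&&\forall k,\ \forall I\in\pi,\label{eq:a}\\
&\lambda_dL_{k,I}\le\nu^d_{k,I}\le\lambda_dU_{k,I}
&&\forall k,\ \forall I\in\pi,\ \forall d\in\D,\label{eq:b}\\
&\sum_{I\in\pi}\nu^l_{k,I}\le\lambda_lb_k
&&\forall k,\label{eq:c}
\end{align}
with $x\in\X$ and binary $\lambda\in\Delta$.

\begin{definition}
The $P$-split relaxation $\Rel(\pi)$ is the set of
$(x,\lambda)\in\X\times\Delta$ for which some $\nu$ satisfies
\eqref{eq:a}--\eqref{eq:c}.
\end{definition}

Lemma \ref{lem} removes all the copies at once.

\begin{lemma}\label{lem}
For $(x,\lambda)\in\X\times\Delta$, put
\begin{equation}\label{eq:m}
m_{k,I}=\max\big\{\lambda_lL_{k,I},\ g_{k,I}(x)-(1-\lambda_l)U_{k,I}\big\}.
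\end{equation}
Then $(x,\lambda)\in\Rel(\pi)$ if and only if
\begin{equation}\label{eq:closed}
\sum_{I\in\pi}m_{k,I}\le\lambda_lb_k\qquad\forall k.
\end{equation}
\end{lemma}
\begin{proof}
Constraints \eqref{eq:a} and \eqref{eq:b} force $\nu^l_{k,I}\ge m_{k,I}$, so
\eqref{eq:c} implies \eqref{eq:closed}. Conversely, take $\nu^l_{k,I}=m_{k,I}$,
and $\nu^d_{k,I}=\lambda_dU_{k,I}$ for $d\ne l$. Then \eqref{eq:a} holds by
\eqref{eq:m}, and \eqref{eq:c} is \eqref{eq:closed}. Since $L_{k,I}$ and
$g_{k,I}(x)$ are at most $U_{k,I}$, we have
$\lambda_lL_{k,I}\le m_{k,I}\le\lambda_lU_{k,I}$, and \eqref{eq:b} holds too.
\qed
\end{proof}

\subsection{The hierarchy}
We treat the two ends first and then the steps between them. Let $\pi_1=\{N\}$,
and let $\pi_n$ be the partition into singletons.

\begin{theorem}\label{thm:bigM}
$\Rel(\pi_1)=\BigM$.
\end{theorem}
\begin{proof}
With one group, \eqref{eq:closed} says that both entries of \eqref{eq:m} are at
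most $\lambda_lb_k$. For the first entry this is automatic, because
$\X_l\ne\emptyset$ gives $L_{k,N}\le b_k$. For the second it is the inequality
in \eqref{eq:bigM}. \qed
\end{proof}

The other end needs convention (a), which we now state precisely.

\begin{definition}\label{def:shared}
For a linear disjunction, the formulation with \emph{shared variables} imposes
\eqref{eq:a} with equality, and sets $\nu^d_{k,I}=c\,\nu^d_{k',I}$ for all $d$
whenever $g_{k,I}=c\,g_{k',I}$ on $\mathbb{R}^n$ for a scalar $c$. Its
relaxation in $(x,\lambda)$ is denoted by $\Sh(\pi)$. Thus
$\Sh(\pi)\subseteq\Rel(\pi)$.
\end{definition}

\begin{theorem}\label{thm:hull}
For a linear disjunction over a box $\X=\prod_i[p_i,q_i]$, we have
$\Sh(\pi_n)=\Hull$.
\end{theorem}
\begin{proof}
For singletons, sharing means that $\nu^d_{k,\{i\}}=a_{ki}z^d_i$ for numbers
$z^d_i$ that do not depend on $k$. If $x_i$ occurs in no constraint, then
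$z^d_i$ is arbitrary and we may take $z^d_i=\lambda_dx_i$. As
$[L_{k,\{i\}},U_{k,\{i\}}]=a_{ki}[p_i,q_i]$, constraints
\eqref{eq:a}--\eqref{eq:c} become
\begin{equation}\label{eq:z}
x=\sum_{d\in\D}z^d,\qquad z^d\in\lambda_d\X\ \ \forall d,\qquad
g_k(z^l)\le\lambda_lb_k\ \ \forall k.
\end{equation}
The last two conditions say that $z^d\in\lambda_d\X_d$ for all $d$. (If
$\lambda_d=0$, both statements mean $z^d=0$.) This is \eqref{eq:hull}. \qed
\end{proof}

The non-extended formulation, obtained in \cite{kmt21,kmt25} for two disjuncts,
is no longer needed for the hierarchy. It is, however, immediate for any number
of disjuncts.

\begin{theorem}\label{thm:nonext}
A point $(x,\lambda)\in\X\times\Delta$ lies in $\Rel(\pi)$ if and only if, for
all $k$ and all $\sigma\subseteq\pi$,
\[
\sum_{I\in\sigma}g_{k,I}(x)\le
\Big(b_k-\sum_{I\in\pi\setminus\sigma}L_{k,I}\Big)\lambda_l
+(1-\lambda_l)\sum_{I\in\sigma}U_{k,I}.
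\]
\end{theorem}
\begin{proof}
A sum of maxima is the largest sum obtained by picking one entry from each. In
\eqref{eq:closed}, let $\sigma$ be the set of groups where the second entry is
picked. \qed
\end{proof}

To compare two partitions, we use convention (c).

\begin{definition}\label{def:ind}
The bounds are \emph{independent} if $L_{k,I\cup J}=L_{k,I}+L_{k,J}$ and
$U_{k,I\cup J}=U_{k,I}+U_{k,J}$ for all $k$ and all disjoint $I,J\subseteq N$.
\end{definition}

Over a box the bounds are always independent, since $g_{k,I}$ and $g_{k,J}$
involve different coordinates.

\begin{corollary}\label{cor:nest}
Suppose that the bounds are independent, and that $\pi'$ arises from $\pi$ by
splitting one group into $I$ and $J$. Then $\Rel(\pi')\subseteq\Rel(\pi)$.
\end{corollary}
\begin{proof}
Both entries of \eqref{eq:m} are additive in the group, so \eqref{eq:max} gives
$m_{k,I\cup J}\le m_{k,I}+m_{k,J}$. Now apply Lemma \ref{lem}. \qed
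\end{proof}

The main result follows.

\begin{corollary}\label{cor:main}
Consider a linear disjunction over a box, with any number of disjuncts and
constraints. Let $\pi_1,\pi_2,\dots,\pi_n$ be partitions, each obtained from
the previous one by splitting a group. Then
\[
\BigM=\Rel(\pi_1)\supseteq\Rel(\pi_2)\supseteq\dots\supseteq\Rel(\pi_n)
\supseteq\Sh(\pi_n)=\Hull .
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:bigM}, Corollary \ref{cor:nest}, Definition
\ref{def:shared} and Theorem \ref{thm:hull}. \qed
\end{proof}

\begin{remark}\label{rem:bounds}
Lemma \ref{lem}, Theorems \ref{thm:bigM} and \ref{thm:nonext}, and Corollary
\ref{cor:nest} allow nonlinear constraints. Their proofs also allow any bounds
with $L_{k,I}\le g_{k,I}\le U_{k,I}$ on $\X$ in place of the exact ones. If
$\X$ is not a box, the proof of Theorem \ref{thm:hull} shows that $\Sh(\pi_n)$
is the hull \eqref{eq:hull} formed over the smallest box containing $\X$,
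intersected with $\X\times\Delta$.
\end{remark}

\subsubsection{Sharing at every level}
Corollary \ref{cor:main} shares variables only at $P=n$, which is where the
argument of \cite{kmt21} does so. For completeness, we also treat the two other
possible readings. In the first, variables are shared for every $P$. The
nesting argument for this case is the aggregation of \cite[Theorem 2]{kmt25}.

\begin{proposition}\label{prop:all}
In the setting of Corollary \ref{cor:main},
\[
\BigM\supseteq\Sh(\pi_1)\supseteq\Sh(\pi_2)\supseteq\dots\supseteq
\Sh(\pi_n)=\Hull .
\]
The first inclusion is an equality if no $g_k$ is a multiple of another. It is
also an equality for two disjuncts with one constraint each, provided that
neither of $\X_1,\X_2$ contains the other.
\end{proposition}
\begin{proof}
The two ends come from Theorems \ref{thm:bigM} and \ref{thm:hull}. To merge
groups $I$ and $J$, set $\nu^d_{k,I\cup J}=\nu^d_{k,I}+\nu^d_{k,J}$. This
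preserves \eqref{eq:a}--\eqref{eq:c} and equality in \eqref{eq:a}. It preserves
sharing, since a proportionality on $I\cup J$ holds on $I$ and on $J$ with the
same factor.

Now let $(x,\lambda)\in\BigM$, and drop the index $N$. The number
\[
g_k(x)-m_k=\min\{g_k(x)-\lambda_lL_k,\ (1-\lambda_l)U_k\}
\]
equals $(1-\lambda_l)t_k$ for some $t_k\in[L_k,U_k]$. Hence $\nu^l_k=m_k$ and
$\nu^d_k=\lambda_dt_k$ for $d\ne l$ satisfy \eqref{eq:a}--\eqref{eq:c}, with
equality in \eqref{eq:a}. If no $g_k$ is a multiple of another, we are done. In
the two-term case, a non-negative multiple would make the disjuncts nested, so
after scaling only $g_2=-g_1$ remains. Then $L_2=-U_1$ and $U_2=-L_1$, so
$m_2=m_1-g_1(x)$. This gives $\nu^d_2=-\nu^d_1$ for $d=1,2$, as sharing
requires. \qed
\end{proof}

\subsubsection{Two-term disjunctions without sharing}
In the second reading, variables are never shared. The chain then stops at
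$\Rel(\pi_n)$, and the next proposition says when this is the convex hull. Its
``if'' part is a linear variant of known results on oppositely monotone
disjuncts \cite{bonami,hijazi12}; see \cite[Theorem 4]{vielma}.

\begin{proposition}\label{prop:none}
Consider a linear disjunction $[g_1(x)\le b_1]\vee[g_2(x)\le b_2]$ over
$\X=\prod_i[p_i,q_i]$, with $p_i<q_i$ for all $i$. Then $\Rel(\pi_n)=\Hull$ for
all $b_1,b_2$ allowed by Assumption \ref{ass} if and only if
$a_{1i}a_{2i}\le0$ for all $i$.
\end{proposition}
\begin{proof}
Under the sign condition, reflect coordinates so that $a_{1i}\ge0\ge a_{2i}$.
Given $(x,\lambda)\in\Rel(\pi_n)$, put
\[
z^1_i=\max\{\lambda_1p_i,\ x_i-\lambda_2q_i\},\qquad
z^2_i=x_i-z^1_i=\min\{x_i-\lambda_1p_i,\ \lambda_2q_i\}.
\]
Then $z^l\in\lambda_l\X$ and $a_{li}z^l_i=m_{l,\{i\}}$ for $l=1,2$. So
\eqref{eq:closed} gives \eqref{eq:z}, and $(x,\lambda)\in\Hull$. The reverse
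inclusion is in Corollary \ref{cor:main}.

If the sign condition fails, reflect so that $a_{1j},a_{2j}>0$ for some $j$,
and take $b_l=\min_{\X}g_l$. Then $x_j=p_j$ on both disjuncts. Choose
$y^l\in\X_l$, let $w$ be $q_j-p_j$ times the $j$th unit vector, and put
$x=(y^1+y^2+w)/2$ and $\lambda=(\frac12,\frac12)$. For $\{l,d\}=\{1,2\}$, we
have $y^d+w\in\X$. Hence the copies $\nu^l_{l,\{i\}}=a_{li}y^l_i/2$ and
$\nu^d_{l,\{i\}}=a_{li}(y^d_i+w_i)/2$ satisfy \eqref{eq:a}--\eqref{eq:c}. But
$x_j>p_j$, so $(x,\lambda)\notin\Hull$. \qed
\end{proof}

\subsection{Illustrative examples}
Each example is a linear two-term disjunction with disjoint, non-empty
disjuncts. We take $\lambda=(\frac12,\frac12)$ throughout.

To see that convention (a) is needed, consider
\begin{equation}\tag{ex-1}
[\,3x_1+x_2+x_3\le1\,]\ \vee\ [\,-3x_1+x_2+x_3\le-2\,],\qquad\X=[0,1]^3 .
\end{equation}
Here $\X$ is the smallest box containing the disjuncts, and both disjuncts
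imply $x_2+x_3\le1$. The point $x=(\frac12,\frac34,\frac34)$ is therefore
outside their convex hull. Yet for the 3-split, \eqref{eq:closed} reads
$0+\frac14+\frac14\le\frac12$ and $-\frac32+\frac14+\frac14\le-1$. Both hold,
so \cite[Theorem 2 and Corollary 2]{kmt21} fail without sharing.

For convention (b), consider
\begin{equation}\tag{ex-2}
\begin{gathered}
{[\,x_1+x_2\le2\,]}\ \vee\ [\,-x_1-x_2\le-6\,],\\
\X=\operatorname{conv}\{(0,0),(3,1),(4,4)\}.
\end{gathered}
\end{equation}
The bounds are independent, and both disjuncts imply $x_1-x_2\le1$ on $\X$. The
point $x=(3,1)\in\X$ violates this inequality. It is the midpoint of $(2,0)$
and $(4,2)$, which lie in $[0,4]^2$ and satisfy the first and second
constraint, respectively. By Remark \ref{rem:bounds}, even the 2-split with
shared variables accepts it.

For convention (c), consider
\begin{equation}\tag{ex-3}
\begin{gathered}
{[\,x_1+x_2+x_3\le\tfrac12\,]}\ \vee\ [\,-x_1-x_2-x_3\le-\tfrac32\,],\\
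\X=\{x\in[0,1]^3:\ x_1+x_2+x_3\le2\}.
\end{gathered}
\end{equation}
The bounds are additive over pairs of variables, which is all that
\cite[Definition 2]{kmt21} requires. Let $x=(\frac12,\frac12,\frac12)$. For the
groups $\{1,2\}$ and $\{3\}$, \eqref{eq:closed} reads $0\le\frac14$ and
$-\frac32\le-\frac34$, so the 2-split accepts the point. The 1-split rejects
it, since $m_{1,N}=\frac12>\frac14$. Pairwise additivity thus does not give
\cite[Corollary 1]{kmt21}.

\section{Comparison with earlier proofs}
The proof of the hierarchy consists of Lemma \ref{lem}, Theorems
\ref{thm:bigM} and \ref{thm:hull}, and Corollary \ref{cor:nest}. Table
\ref{tab} lists the three arguments that the lemma replaces.

\begin{table}
\caption{How each statement is proved. FM stands for Fourier--Motzkin
elimination.}\label{tab}
\centering
\begin{tabular}{l|l|l|l}
\hline
statement & conference paper \cite{kmt21} & journal version \cite{kmt25}
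& from Lemma \ref{lem}\\
\hline
1-split is big-M & FM & FM & take one group\\
\hline
non-extended & iterated FM, & iterated FM, & expand the\\
formulation & two disjuncts & two disjuncts & maxima\\
\hline
nesting & compare the FM & aggregate the & inequality \eqref{eq:max}\\
 & outputs, two disjuncts & lifted constraints & \\
\hline
\end{tabular}
\end{table}

The aggregation in \cite{kmt25} is also elementary, but it compares two
relaxations without identifying either one. The other two rows of the table
therefore need their own eliminations there. Lemma \ref{lem} identifies every
$\Rel(\pi)$ through one explicit choice of the copies, so no intermediate
systems are generated and no redundant inequalities have to be recognized. We
claim no new idea for Theorem \ref{thm:hull}. It is the change of variables in
\cite[Theorem 2]{kmt21} and \cite[Proposition 3]{tsay}, applied directly to the
copies, and \eqref{eq:z} is the formulation of Balas \cite{balas}.

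\section{Conclusions}
A $P$-split relaxation imposes one sum of $P$ maxima for each constraint. A
single maximum is the big-M constraint, and with independent bounds a further
split can only increase the sum. For linear constraints over a box, the finest
split becomes the convex hull once the constraints share their copies of each
variable.

\end{document}
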